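\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cle}{\preccurlyeq}
\newcommand{\cge}{\succcurlyeq}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf LMIs of Doubly Logarithmic Size for\\ Time-Domain Constraints\\ under Generic Pole Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

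\begin{document}
\maketitle

\begin{abstract}
This paper studies the size of the linear matrix inequalities (LMIs) needed to impose time-domain constraints on a continuous-time linear system with fixed poles. The LMIs must accept only responses that satisfy the constraint, and must accept every response that satisfies it with a relative margin $\eps$. We show that $O(\log\log(1/\eps))$ LMIs of bounded order suffice on a finite horizon for arbitrary poles. They also suffice on the infinite horizon if the poles are simple, the nonzero poles are stable, and no real pole has the same real part as a complex pair. The poles need not be rational. If a damped complex pair is present, this size is optimal up to a constant factor. For the other stable pole locations the infinite-horizon bound is $O(\log(1/\eps)\log\log(1/\eps))$. The constants depend on the poles and on the horizon.
\end{abstract}

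\begin{center}\small
{\bf Keywords}: Linear systems; Constrained systems; LMIs;\\ Sums of squares; Exponential polynomials.
\end{center}

\section{Introduction}

Limits on overshoot, actuator effort and tracking error are among the most common specifications for a control loop. Each of them requires a closed-loop signal to stay on one side of a bound at all times. Once the closed-loop poles are assigned, such a requirement is convex in the remaining controller parameters. It still consists of infinitely many inequalities, and it has to be replaced by a finite description before it can be given to a solver.

For distinct negative rational poles, Henrion, Tarbouriech and Ku\v{c}era \cite{HTK} gave an exact description by linear matrix inequalities (LMIs). Aangenent, Heemels, van de Molengraft, Henrion and Steinbuch \cite{AHMHS} treated distinct complex poles with rational real and imaginary parts. They write the response as a polynomial on a spiral, and their main theorem encloses this spiral, with accuracy $\eps$, in a union of basic semialgebraic sets. The number of sets grows at least like $\log(1/\eps)$. On each set a hierarchy of sum-of-squares relaxations is applied. Neither the degrees of the sets nor the required order of relaxation is bounded in \cite{AHMHS}.

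Several other methods are available. In \cite{DSA}, the exponentials are replaced by polynomials. Even on a fixed interval, uniform accuracy $\eps$ then requires a degree of order $\log(1/\eps)/\log\log(1/\eps)$. Convergent hierarchies based on occupation measures bound the peak of a trajectory \cite{MHS}, and they have recently been turned into exact positivity certificates on bounded intervals \cite{HIM}. Convex hulls of algebraic curves have exact descriptions with small blocks \cite{AS,Sch}, but a damped oscillation traces a transcendental curve. Much smaller approximations are known for one transcendental function, the logarithm. Fawzi, Saunderson and Parrilo \cite{FSP} obtained size $O(\sqrt{\log(1/\eps)})$ on a fixed interval, and Glineur \cite{Gli} proposed convex quadratic approximations based on the quadratically convergent arithmetic-geometric mean (AGM) iteration. These two constructions rely on the concavity of the logarithm. They do not describe the nonnegative combinations of many oscillating modes.

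In this paper we give such a description with $O(\log\log(1/\eps))$ LMIs of bounded order. It holds for arbitrary poles on a finite horizon. On the infinite horizon it holds when the poles are simple, the nonzero poles are stable, and no real pole has the same real part as a complex pair. Compared with \cite{AHMHS}, the number of constraints is exponentially smaller, no hierarchy is involved, and rationality is not needed. We also prove a matching lower bound for all LMI descriptions whenever there is a damped complex pair. The infinite-horizon cases of \cite{AHMHS} that our condition excludes are covered by the weaker bound $O(\log(1/\eps)\log\log(1/\eps))$.

Some ingredients are borrowed. The fast computation of elementary functions by the AGM is classical \cite{Bre,BB}, and its use in conic approximation is due to Glineur. The reduction to functions with many zeros on a short interval follows \cite{AS,Sch}. Repeated reflection was introduced for polygons by Ben-Tal and Nemirovski \cite{BN}. Quantifier elimination was used to bound the size of exact semidefinite descriptions in \cite{GPT}. The main new steps are a certificate of linear size for functions defined by weakly nonlinear quadratic equations, and a method that passes from a short interval to the half-line at an additive cost.

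Section~\ref{sec:method} recalls the controller parametrization and the sum-of-squares tools. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:design} applies it to control design, Section~\ref{sec:example} revisits the example of \cite{AHMHS}, and Section~\ref{sec:concl} concludes.

\section{Methodology involving sums of squares}\label{sec:method}

\subsection{Youla-Ku\v{c}era parametrization}

Consider a strictly proper plant $b(s)/a(s)$ with $a$ and $b$ coprime. The controllers that assign the closed-loop polynomial $z=ac_0+bd_0$ are $(d_0-aq)/(c_0+bq)$, where $q$ is a polynomial whose degree is limited by properness \cite{HTK,AHMHS}. The response to a reference with strictly proper rational transform $r(s)$ is
\[
y(s)=r(s)\,\frac{b(s)\,(d_0(s)-a(s)q(s))}{z(s)}.
\]
It is affine in $q$ and its possible poles do not depend on $q$. The same is true of the other signals in the loop.

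Let $\Lambda$ list these poles, the poles of any time-varying bounds, and the origin. Thus $\Lambda$ is a multiset of $n\ge2$ complex numbers that contains $0$ and is closed under conjugation. Let $\Vv$ be the $n$-dimensional space of real solutions of $\prod_{\lambda\in\Lambda}(d/dt-\lambda)f=0$. On a horizon $H=[0,T]$, $T>0$, or $H=[0,\infty)$, a constraint such as $y\le y_{\max}$ says that $y_{\max}-y$ belongs to
\[
P(H):=\{f\in\Vv\mid f(t)\ge0\text{ for all }t\in H\}.
\]
For a power series $x$ in $t$, let $\|x\|$ be the sum of the moduli of its coefficients. This norm is submultiplicative and bounds $|x|$ on $[0,1]$. We also use it on $\Vv$.

\subsection{Certificate cones}

An \emph{LMI description} of a subset of $\Vv$ presents it as the projection of the solution set of finitely many linear equations and LMIs, with any number of auxiliary variables. If the LMIs have orders $d_1,\dots,d_B$, the \emph{size} of the description is $\sum_b d_b^2$.

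\begin{definition}
A \emph{block} of order $d$ on a set $X$ is the cone of all functions $w\sum_i u_i^2$, where $w\ge0$ is a fixed function on $X$, called the weight, and the $u_i$ range over a fixed space of real functions of dimension at most $d$. A \emph{certificate cone} is a finite sum of blocks.
\end{definition}

Membership of a certificate cone is an identity in a finite-dimensional function space, with one positive semidefinite Gram matrix per block. It is therefore expressed by linear equations and one LMI per block. Products of elements of two blocks of orders $d$ and $d'$ lie in one block of order $dd'$. We write $g\cle h$ if $h-g$ belongs to the certificate cone under discussion. This cone is always chosen before the response $f$.

We use two classical facts. By the Markov-Luk\'acs theorem, a polynomial of degree at most $2d$ that is nonnegative on $[0,r]$ equals $s_0+t(r-t)s_1$, with $s_0,s_1$ sums of squares of polynomials of degree at most $d$. By the Fej\'er-Riesz theorem, the nonnegative trigonometric polynomials of given period and degree lie in one block.

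\section{Problem formulation: general pole locations}\label{sec:main}

The overapproximation of the spiral in \cite{AHMHS} serves to approximate $P(H)$ from the inside. We take this purpose as the definition.

\begin{definition}\label{def:close}
A set $\Cc\subseteq\Vv$ is an \emph{$\eps$-close inner approximation} of $P(H)$ if
\begin{enumerate}
\item $\Cc\subseteq P(H)$;
\item $\Cc$ contains every $f\in\Vv$ such that $f(t)\ge\eps\|f\|$ for all $t\in H$.
\end{enumerate}
\end{definition}

\begin{assumption}\label{as}
All poles in $\Lambda$ are simple, the nonzero poles have negative real part, and no real pole has the same real part as a non-real pole.
\end{assumption}

Among stable pole placements with a step reference, this assumption holds on an open dense set.

\begin{theorem}\label{thm}
Fix $\Lambda$ and $H$. The following statements hold for all sufficiently small $\eps>0$.
\begin{enumerate}
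\item[(a)] Suppose that $H=[0,T]$, or that $H=[0,\infty)$ and Assumption~\ref{as} holds. Then $P(H)$ has an $\eps$-close inner approximation described by $O(\log\log(1/\eps))$ LMIs, each of order $O(n^2)$.
\item[(b)] Suppose that $H=[0,\infty)$, that all poles have nonpositive real part, and that those on the imaginary axis are simple and are integer multiples of one number. Then $P(H)$ has an $\eps$-close inner approximation described by $O(\log(1/\eps)\log\log(1/\eps))$ LMIs of order bounded independently of $\eps$.
\item[(c)] Suppose that $\Lambda$ contains a non-real pole with negative real part. Then every LMI description of an $\eps$-close inner approximation of $P(H)$ has size at least $c\log\log(1/\eps)$, where $c>0$.
\end{enumerate}
Under the hypotheses of both (a) and (c), the smallest size is therefore $\Theta(\log\log(1/\eps))$. The constant in $O(n^2)$ is absolute, and the others depend on $\Lambda$ and $H$.
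\end{theorem}

Below, $C$ and $c$ denote positive constants that may change from line to line and do not depend on $f$ or on the accuracy. The upper bounds are obtained through the following lemma.

\begin{lemma}\label{lem:red}
Let $f\mapsto\hat f$ be a linear map from $\Vv$ to the real functions on $H$, and let $\K$ be a certificate cone on $H$. Suppose that $\eta\le1/2$ and
\begin{equation}\label{eq:goal}
|\hat f-f|\le\eta\|f\|\text{ on }H\text{ for all }f\in\Vv,\qquad \hat f\in\K\text{ for all }f\in P(H).
\end{equation}
Then $P(H)$ has a $C\eta$-close inner approximation described by the LMIs of $\K$ and $O(n)$ scalar inequalities.
\end{lemma}

\begin{proof}
Let $|f|_1$ be the $\ell_1$ norm in a basis of unit vectors, so that $\|f\|\le|f|_1\le C\|f\|$. Put $f$ in $\Cc$ if there is $\nu\ge|f|_1$ such that $g=f-2\eta\nu$ satisfies $\hat g\in\K$. In that case $g\ge-\eta\|g\|\ge-2\eta\nu$ on $H$, so $f\ge0$. Conversely, if $f\ge2C\eta\|f\|$ on $H$, then $\nu=|f|_1$ gives $g\in P(H)$ and hence $\hat g\in\K$.
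\end{proof}

Weights may be multiplied by indicator functions. We can thus partition $H$, construct $\hat f$ and a cone on each part, and add the cones. A change of time unit only affects constants, so we assume that $\sum_{\lambda\in\Lambda}|\lambda|$ is smaller than a suitable absolute constant.

\subsection{Quadratic description of the modes}

We first replace the Fourier approximations of \cite{AHMHS} by a short system of quadratic equations.

\begin{definition}
Let $\kappa=1/200$, $x_0=1$ and $x_1=t$. A \emph{quadratic scheme} is a system
\begin{equation}\label{eq:scheme}
x_j=\sum_{l<j}B_{jl}x_l+\sum_{a,b=0}^m c_{jab}\,x_ax_b,\qquad j=2,\dots,m,
\end{equation}
with complex coefficients such that $\sum_l|B_{jl}|\le1$ for every $j$ and $\sum_{j,a,b}|c_{jab}|\le\kappa$. Its \emph{length} is $m$ plus the number of nonzero coefficients.
\end{definition}

Given power series with $\|x_j\|\le2$, insert them in the quadratic terms and solve the triangular linear part. The resulting series have norm at most $1+4\kappa$, and this map is $4\kappa$-Lipschitz for the norm $\max_j\|x_j\|$. Hence a scheme has a unique solution with $\|x_j\|\le2$. Moreover, any tuple in this ball whose residuals in \eqref{eq:scheme} have total norm $\varrho$ is within $2\varrho$ of the solution.

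\begin{lemma}\label{lem:agm}
For every small $\eta>0$ there are a quadratic scheme of length $O(\log\log(1/\eta))$, with solution $(x_j)$, and linear maps $\omega_j:\Vv\to\mathbb{C}$ such that
\[
\sum_j|\omega_j(f)|\le C\|f\|,\qquad \Big\|f-\sum_j\omega_j(f)x_j\Big\|\le\eta\|f\|.
\]
\end{lemma}

\begin{proof}
For $\re z>0$, let $\theta_2(z)$, $\theta_3(z)$ and $\theta_4(z)$ be the sums over $k\in\Z$ of $e^{-\pi(k+1/2)^2z}$, $e^{-\pi k^2z}$ and $(-1)^ke^{-\pi k^2z}$. We use the classical identities \cite[Chapter 2]{BB}
\begin{gather}
\theta_3(z/2)^2=\theta_3(z)^2+\theta_2(z)^2,\qquad \theta_2(z/2)^2=2\theta_2(z)\theta_3(z),\label{eq:landen}\\
\theta_3(z)=z^{-1/2}\theta_3(1/z),\qquad \theta_2(z)=z^{-1/2}\theta_4(1/z).\label{eq:poisson}
\end{gather}
Let $\theta\in\{\theta_2,\theta_3\}$ and $z>0$. Then $(-1)^k\theta^{(k)}(z)>0$ for all $k$. The series at infinity and \eqref{eq:poisson} at zero show that $|\theta'|/\theta$ and $\theta''/|\theta'|$ are at most $C\max(1,1/z)$. For complex $\delta$ with $|\delta|\le c\min(1,z)$, it follows that
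\begin{equation}\label{eq:thetanorm}
\|\theta(z+\delta t)-\theta(z)\|=\theta(z-|\delta|)-\theta(z)\le2|\delta|\,|\theta'(z)|.
\end{equation}

Fix a nonzero pole $\lambda$. Put $\mu=-4\lambda/\pi$, $L=2^p$ and $z_j=2^{-j}L$ for $j=0,\dots,2p$. Define
\[
X_j=\frac{\theta_3(z_j+2^{-j}\mu t)}{\theta_3(z_j)}=1-\mu u_jU_j,\qquad
Y_j=\frac{\theta_2(z_j+2^{-j}\mu t)}{\theta_2(z_j)}=1-\mu v_jV_j,
\]
where $u_j=2^{-j}|\theta_3'(z_j)|/\theta_3(z_j)$ and $v_j=2^{-j}|\theta_2'(z_j)|/\theta_2(z_j)$. The series $U_j$ and $V_j$ start with the term $t$, and have norm at most $2$ by \eqref{eq:thetanorm}. Also $u_j,v_j\le C\max(2^{-j},1/L)$, so $\sum_j(u_j+v_j)$ is bounded by an absolute constant.

By \eqref{eq:landen}, $X_{j+1}^2=w_jX_j^2+(1-w_j)Y_j^2$ with $0<w_j<1$, and $Y_{j+1}^2=X_jY_j$. Dropping the index $j$ and marking $j+1$ by a plus sign, we obtain
\begin{equation}\label{eq:chain}
\begin{split}
u_+U_+&=wuU+(1-w)vV+\tfrac\mu2\big(u_+^2U_+^2-wu^2U^2-(1-w)v^2V^2\big),\\
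v_+V_+&=\tfrac12(uU+vV)+\tfrac\mu2\big(v_+^2V_+^2-uvUV\big).
\end{split}
\end{equation}
The coefficients of $t$ give $u_+=wu+(1-w)v$ and $v_+=(u+v)/2$. Thus each of $U_+$ and $V_+$ is a convex combination of $U$ and $V$ plus a quadratic form whose coefficients have total modulus at most $|\mu|\max(u,v)$.

We now examine the two ends of the chain. Errors are measured in the norm $\|\cdot\|$, and follow from uniform estimates on $|t|\le2$. At $j=0$, the series for $\theta_2$ gives
\begin{equation}\label{eq:top}
e^{\lambda t}=1-\mu v_0V_0+O(e^{-L}).
\end{equation}
Since $u_0/u_1$ and $u_0/v_1$ are $O(e^{-\pi L/2})$, we may replace $U_0$ by $V_0$ in the equations for $U_1$ and $V_1$, at the cost of residuals $O(e^{-L})$. At $j=2p$ we have $z_j=1/L$, and \eqref{eq:poisson} gives
\[
(1+\mu t/L)X_{2p}^2=1+O(e^{-2L}),\qquad 2Lu_{2p}=1+O(e^{-2L}).
\]
With $Z:=U_{2p}-\frac{\mu}{4L}U_{2p}^2$ we get $X_{2p}^2=1-\mu Z/L+O(e^{-2L})$, and therefore $t=Z+\frac\mu LtZ+O(e^{-L})$.

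Take as unknowns, in this order, $(U_j-V_0)/10$ and $(V_j-V_0)/10$ for $j=1,\dots,2p$, then $(Z-V_0)/10$, and finally $V_0/20$. They all have norm at most $1$. Subtracting $V_0$ preserves convex combinations, so \eqref{eq:chain} and the definition of $Z$ give equations of the form \eqref{eq:scheme} for all unknowns but the last. For the last one we use
\[
\frac{V_0}{20}=\frac t{20}-\frac12\cdot\frac{Z-V_0}{10}-\frac{\mu}{20L}\,tZ+O(e^{-L}).
\]
Expressed in the unknowns, these equations have $O(p)$ nonzero coefficients, and the quadratic coefficients have total modulus at most $C|\mu|$ with $C$ absolute.

Join the systems of all nonzero poles. Because $\sum|\lambda|$ is small, their quadratic coefficients have total modulus at most $\kappa/2$. For repeated poles, append fewer than $2n$ equations $x'=\frac{\kappa}{4n}tx$ to produce the required multiples of $t^k$ and $t^kV_0$. The result is a quadratic scheme of length $O(p)$ whose solution is within $O(e^{-L})$ of the functions above. By \eqref{eq:top}, each mode $t^ke^{\lambda t}$ is within $O(e^{-L})$ of a combination of the $x_j$ whose coefficients have bounded total modulus. Take the least $p\ge1$ with $L\ge\log(1/\eta)+C$.
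\end{proof}

\subsection{Relaxation on a short interval}

A general-purpose hierarchy applied to \eqref{eq:scheme} would give no useful size bound. We show that a bounded number of blocks per coefficient is enough.

\begin{proposition}\label{prop:local}
There is $r_0>0$, depending only on $\Lambda$, with the following property. For fixed $I=[0,r]$, $0<r\le r_0$, and every small $\eta>0$, there are a linear map $f\mapsto\hat f$ and a certificate cone $\K_I$ with $O(\log\log(1/\eta))$ blocks of order $O(n)$ that satisfy \eqref{eq:goal} on $I$.
\end{proposition}

\begin{proof}
Take the scheme of Lemma~\ref{lem:agm}. To each index $j$, each nonzero $B_{jl}$ and each nonzero $c_{jab}$, associate respectively the list
\[
\{1,x_j\},\qquad\{1,x_j,x_l\},\qquad\{1,x_j,x_a,x_b,x_ax_b\}.
\]
For each list, form the real span of $\re(t^iy)$ and $\im(t^iy)$, where $y$ is in the list and $0\le i\le3n$. Use this space with the weights $1$ and $t(r-t)$, and in the third case also with $4-|x_a|^2$. Let $\K_I$ be the sum of these blocks. In this proof $\cle$ refers to $\K_I$. By the Markov-Luk\'acs theorem, $\K_I$ contains all polynomials of degree at most $4n$ that are nonnegative on $I$. It also contains their products with $|x_j-\pi_j|^2$, for any complex polynomial $\pi_j$ of degree less than $n$.

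\emph{Step 1: division.} Let $G$ be a monic polynomial of degree $n$ with all roots in $I$. For small $r$ we have $\|G-t^n\|\le(1+r)^n-1\le1/2$. Every series $x$ of finite norm can be written as
\begin{equation}\label{eq:div}
x=Rx+G\cdot Dx,\qquad\deg Rx<n,\qquad\|Rx\|+\tfrac12\|Dx\|\le\|x\|.
\end{equation}
Indeed, split $x=x_{\rm low}+t^nx_{\rm high}$ with $\deg x_{\rm low}<n$, write $x=x_{\rm low}+Gx_{\rm high}+(t^n-G)x_{\rm high}$, and repeat with the last term. The polynomial $Rx$ is the Hermite interpolant of $x$ at the roots of $G$, and
\begin{equation}\label{eq:taylor}
\|Rx-x_{\rm low}\|\le\|G-t^n\|\,\|x\|.
\end{equation}
Put $r_j=Rx_j$ and $\delta_j=x_j-r_j$. Then $\delta_0=\delta_1=0$, and \eqref{eq:scheme} gives
\begin{equation}\label{eq:delta}
\delta_j=\sum_{l<j}B_{jl}\delta_l+\sum_{a,b}c_{jab}\big(x_a\delta_b+r_b\delta_a+G\,D(r_ar_b)\big).
\end{equation}
Here $\|r_b\|\le2$, and $D(r_ar_b)$ is a polynomial of degree less than $n$ and norm at most $8$.

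\emph{Step 2: a quadratic bound.} We claim that
\begin{equation}\label{eq:quad}
|\delta_j|^2\cle2G^2\quad\text{for all }j.
\end{equation}
If $w=\sum\vartheta_iv_i$ with $\vartheta_i\ge0$ and $\sum\vartheta_i\le\Theta$, then
\[
\Theta\sum_i\vartheta_i|v_i|^2-|w|^2=\Theta\sum_i\vartheta_i|v_i-w/\Theta|^2+\Big(1-\sum_i\vartheta_i/\Theta\Big)|w|^2.
\]
Apply this to \eqref{eq:delta}, absorbing the phases of the coefficients in the $v_i$, with $\Theta=1+3\kappa_j$ and $\kappa_j=\sum_{a,b}|c_{jab}|$. Each square on the right lies in one of our blocks. Using also the weight $4-|x_a|^2$ and the polynomials $4-|r_b|^2$ and $64-|D(r_ar_b)|^2$, we find
\[
|\delta_j|^2\cle(1+3\kappa_j)\Big[\sum_{l<j}|B_{jl}||\delta_l|^2+\sum_{a,b}|c_{jab}|\big(4|\delta_a|^2+4|\delta_b|^2+64G^2\big)\Big].
\]
Write these relations as $\mathbf d\cle\mathbf T\mathbf d+\mathbf gG^2$, where $\mathbf d=(|\delta_j|^2)_{j\ge2}$ and $\mathbf T,\mathbf g$ have nonnegative entries. The numbers $\varphi_j=1+100\sum_{l\le j}\kappa_l+j/(2m)$ increase with $j$, lie in $[1,2]$, and satisfy
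\[
(\mathbf T\varphi+\mathbf g)_j\le(1+3\kappa_j)(\varphi_{j-1}+80\kappa_j)\le\varphi_{j-1}+100\kappa_j<\varphi_j.
\]
Hence $\mathbf T$ has spectral radius less than $1$, and $(\mathbf I-\mathbf T)^{-1}$ has nonnegative entries. The components of $(\mathbf I-\mathbf T)(\varphi G^2-\mathbf d)$ belong to $\K_I$, so those of $\varphi G^2-\mathbf d$ do too. This proves \eqref{eq:quad}.

\emph{Step 3: a linear bound.} We claim that for each $j$ there is a polynomial $q_j$ with $\deg q_j\le2n$ and $\|q_j\|\le C$ such that
\begin{equation}\label{eq:lin}
\re(\omega\delta_j)\cge G\re(\omega q_j)-C|\omega|G^2\quad\text{for all }\omega\in\mathbb{C},
\end{equation}
where $C$ is absolute. Substituting $x_a=r_a+\delta_a$ in \eqref{eq:delta} gives $\delta=B\delta+S\delta+\mathbf e$. Here $S$ is a matrix of polynomials whose norms add up to at most $4\kappa$, and
\[
\mathbf e_j=\sum_{a,b}c_{jab}\big(\delta_a\delta_b+G\,D(r_ar_b)\big).
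\]
By induction on the row, all entries of $(\mathbf I-B)^{-1}$ have modulus at most $1$. So the norms in each row of $S'=(\mathbf I-B)^{-1}S$ add up to at most $4\kappa$. Let $Z=R\big(\sum_{k\ge0}S'^k\big)$, with $R$ applied entrywise. Then $Z(\mathbf I-S')=\mathbf I+GY$ for a polynomial matrix $Y$. The entries of $Z$ and $Y$ have degree less than $n$, and by \eqref{eq:div} their row sums of norms are at most $2$ and $8$. We obtain
\[
\delta=Z(\mathbf I-B)^{-1}\mathbf e-GY\delta .
\]
Thus $\delta_j$ is the sum of a term $Gq_j$, of terms $\pi\delta_a\delta_b$ for pairs $(a,b)$ that occur in the scheme, and of terms $\pi\delta_lG$. The polynomials $\pi$ have degree less than $n$ and bounded total norm. For $\|\pi\|\le1$,
\[
2\re(\pi\delta_a\delta_b)+|\delta_a|^2+|\delta_b|^2=|\pi\delta_a+\overline{\delta_b}|^2+(1-|\pi|^2)|\delta_a|^2\in\K_I,
\]
and the same holds with $\delta_l,G$ in place of $\delta_a,\delta_b$. Together with \eqref{eq:quad}, this proves \eqref{eq:lin}.

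\emph{Step 4: extreme rays.} Let $f$ span an extreme ray of the closed pointed cone $P(I)$. Then $f$ has at least $n-1$ zeros in $I$, counted with multiplicity. Otherwise some $g\in\Vv$, not proportional to $f$, would vanish at least to the same orders, and $f\pm\epsilon g$ would lie in $P(I)$ for small $\epsilon$.

Let $\chi$ be the monic polynomial formed from $n-1$ of these zeros, and take $G=t\chi$. Then $Rf=\gamma\chi$ for some real $\gamma$. The map $f\mapsto f_{\rm low}$ is injective on $\Vv$, so \eqref{eq:taylor} gives $|\gamma|\ge c\|f\|$ for small $r$, with $c$ independent of $r$. Since $f=\chi\,(\gamma+t\,Df)$ and $|t\,Df|\le2r\|f\|$ on $I$, we have $\gamma\chi\ge0$ on $I$ for small $r$.

Let $F=\sum_j\omega_j(f)x_j=RF+\sum_j\omega_j(f)\delta_j$. By \eqref{eq:lin}, there is a real polynomial $q$ with $\deg q\le2n$ and $\|q\|\le C\|f\|$ such that
\[
\re F+\eta\|f\|\cge\gamma\chi\Big(1+\frac{tq-C\|f\|t^2\chi}{\gamma}\Big)+\big(\eta\|f\|+\re R(F-f)\big).
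\]
The constants depend on neither $r$ nor $\eta$. So there is $r_0$ such that, for $r\le r_0$, both terms on the right are polynomials nonnegative on $I$. Their degrees are at most $3n$, and hence $\re F+\eta\|f\|\in\K_I$.

For fixed $r$, there is $C_1$ with $\|f\|\le C_1\int_If$ on $P(I)$. The linear map $\hat f=\re F+C_1\eta\int_If$ sends all extreme rays, and thus all of $P(I)$, into $\K_I$. Its error is at most $(1+C_1r)\eta\|f\|$. Rescaling $\eta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(a) for $H={[0,T]}$, and of Theorem~\ref{thm}(b)]
The space $\Vv$ is invariant under translation. For a finite horizon, split $[0,T]$ into equal intervals of length at most $r_0$, and apply Proposition~\ref{prop:local} on each and then Lemma~\ref{lem:red}.

In case (b), we have $\|f(t_0+\cdot)\|\le C\|f\|$ for all $t_0\ge0$. Use $O(\log(1/\eta))$ intervals of length $r_0$ to reach a time after which the decaying modes contribute at most $\eta\|f\|$. From that time on, let $\hat f$ be the periodic part of $f$. It is nonnegative if $f\in P(H)$, and so it lies in one block by the Fej\'er-Riesz theorem.
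\end{proof}

\subsection{Folding of the sampled time axis}

The last proof treats $O(\log(1/\eta))$ intervals separately. To avoid this, we need small certificates in the index of the interval.

Let $N$ be a power of two and $X=\{0,\dots,N-1\}$. A \emph{monomial} is a function $k\mapsto c_0e^{\nu k}$ on $X$ with $c_0,\nu\in\mathbb{C}$. It is \emph{positive} if $c_0>0$ and $\nu$ is real. In this subsection, $\cle$ refers to a cone with $O(1+\log N)$ blocks of order at most $2$. The cone may depend on $N$, on the exponents, and on the parameters $\beta,a,d,Q$ below. It does not depend on the coefficients of the monomials or on the points $x$ and $i$.

We use repeatedly that the nonnegative functions in a fixed space of dimension at most two form a cone with at most two generators.

\begin{lemma}\label{lem:fold}
Let $\beta\ge2$, and let $x\in(-\frac12,N-\frac12)$ have distance at least $1/\beta$ from $\Z+\frac12$. Let $i$ be the integer nearest to $x$, and put $h(k)=\cosh\beta(k-x)$. If a monomial $m$ satisfies $\max(|m(k)|,|m(i)|)\le h(k)$ for all $k\in X\setminus\{i\}$, then
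\[
\re(m-m(i))\cle12\,(h-h(i)).
\]
\end{lemma}

\begin{proof}
Let $F=12(h-h(i))-\re(m-m(i))$. We construct nonnegative generators by induction on $N$, for the exponents $\nu$ and $-\nu$ together. For $N=1$ we have $F=0$.

For $N\ge2$, let $k_0=(N-1)/2$ and $k^*=N-1-k$. Reflection replaces $\nu$ by $-\nu$, so we may assume $x<k_0$ if we include the reflections of all new generators. The function $F(\min(k,k^*))$ is covered by the generators for $N/2$, composed with $\min(k,k^*)$.

It remains to treat $F(k)-F(k^*)$ for $k>k_0$, extended by zero. Put $u=k-k_0\ge1/2$ and $v=k_0-x\ge1/\beta$. Then
\[
S(k):=h(k)-h(k^*)=2\sinh(\beta u)\sinh(\beta v)\ge\tfrac12(1-e^{-2})^2e^{\beta(u+v)}\ge\tfrac13h(k).
\]
Both $|m(k)|$ and $|m(k^*)|$ are at most $h(k)$, including when $k^*=i$. Therefore $F(k)-F(k^*)$ is the sum of the four nonnegative functions
\begin{gather*}
6S(k)-2|m(k)|,\qquad 6S(k)-2|m(k^*)|,\\
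2|m(k)|-\re m(k),\qquad 2|m(k^*)|+\re m(k^*).
\end{gather*}
Each of the first two lies in a fixed space of dimension at most two. The last two are nonnegative combinations of the products of $e^{\pm k\re\nu}$ with $1\pm\cos(k\im\nu)$ and $1\pm\sin(k\im\nu)$. So each doubling of $N$ adds a bounded number of generators.
\end{proof}

In the next two lemmas, $\Phi=m_1+\dots+m_d$ is a sum of positive monomials whose exponents are pairwise equal or at least $4$ apart. Both Lemma~\ref{lem:fold} and the next lemma use only blocks of order one.

\begin{lemma}\label{lem:dom}
If $m$ is a positive monomial and $m\le\Phi$ on $X$, then $m\cle12e^2d\,\Phi$.
\end{lemma}

\begin{proof}
The sets $\{k\in X\mid m(k)\le d\,m_l(k)\}$ cover $X$, and each is an initial or a final segment. If one of them is $X$, then $d\,m_l-m$ is a nonnegative element of a fixed space of dimension at most two, and we are done.

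Otherwise one initial and one final segment cover $X$. The corresponding monomials $y=d\,m_l$ and $y'=d\,m_{l'}$ satisfy $m\le y+y'$, $y(0)>y'(0)$ and $y(N-1)<y'(N-1)$. Hence $y+y'=2g\cosh\beta(k-x')$, with $g=\sqrt{yy'}$, $\beta\ge2$ and $0<x'<N-1$. Move $x'$ by at most $1/\beta$ to a point $x$ allowed in Lemma~\ref{lem:fold}. Then $m/(2eg)\le h$ on $X$, and $h$ is smallest on $X$ at $i$. Lemma~\ref{lem:fold} gives $m/(2eg)\cle12h$. Comparing the coefficients of $e^{\pm\beta k}$ gives $h\cle e\cosh\beta(k-x')$. Multiplication by $2eg$ yields $m\cle12e^2(y+y')\cle12e^2d\,\Phi$.
\end{proof}

For $a\ge2$ and $i\in X$, put
\[
\sigma_i(k):=4\sinh^2\big(a(k-i)/2\big)=2\cosh a(k-i)-2.
\]

\begin{lemma}\label{lem:one}
Let $A$ be a sum of at most $d$ monomials, each of modulus at most $\Phi$ on $X$, and suppose that $A(i)=0$. Let $Q$ be a positive integer such that the real parts of all exponents in $A$ and $\Phi$ differ by at most $Qa/2$. Then
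\[
\re A\cle Ce^{-a/2}\sigma_i\Phi,
\]
where $C$ depends only on $d$ and $Q$.
\end{lemma}

\begin{proof}
Let $|\omega|=1$ and $|\re\nu|\le a/2$. Lemma~\ref{lem:fold}, applied with $\beta=a$, $x=i$ and the monomial $\frac12\omega e^{a/2}e^{\nu(k-i)}$, gives
\begin{equation}\label{eq:small}
\re\big(\omega(e^{\nu(k-i)}-1)\big)\cle12e^{-a/2}\sigma_i.
\end{equation}
Suppose that $m_1$ is the largest term of $\Phi$ at $i$. For each monomial $m$ of $A$, put $m'=m(i)m_1/m_1(i)$. Then $|m'|\le d\Phi$, and $A=\sum(m-m')$ because $A(i)=0$.

Write $m=m'e^{\nu(k-i)}$ and $m^{(p)}=m'e^{p\nu(k-i)/Q}$ for $p=0,\dots,Q$. Then $|m^{(p)}|\le\max(|m|,|m'|)\le d\Phi$, and
\[
m^{(p+1)}-m^{(p)}=|m^{(p)}|\;\omega\big[(e^{\nu_1(k-i)}-1)-(e^{\nu_2(k-i)}-1)\big],
\]
with $|\omega|=1$, $\re\nu_2=0$ and $|\re\nu_1|\le a/2$. By \eqref{eq:small}, the real part is $\cle24e^{-a/2}\sigma_i|m^{(p)}|$. Lemma~\ref{lem:dom} gives $|m^{(p)}|\cle C\Phi$. We may multiply this relation by $\sigma_i$, which is the square of an element of the span of $e^{\pm ak/2}$. Summing over $p$ and $m$ proves the lemma.
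\end{proof}

\subsection{Relaxation on the half-line}

We now sample the half-line with a large period $M$. A nonnegative response can come close to zero, relative to its largest mode, only near a bounded number of samples. Proposition~\ref{prop:local} is used at these samples, and Lemma~\ref{lem:one} takes care of all the others.

\begin{proof}[Proof of Theorem~\ref{thm}(a) for $H={[0,\infty)}$]
Fix $r\le r_0$ such that $|e^{\lambda s}-1|\le1/4$ on $I=[0,r]$ for all poles $\lambda$. Let $M$ be a large multiple of $r$, which will depend only on $\Lambda$. Let $N\ge2$ be a power of two, $N=O(\log(1/\eta))$, such that the decaying modes contribute at most $\eta\|f\|$ after time $NM$.

Write $f=\sum_\lambda c_\lambda e^{\lambda t}$. On $[NM,\infty)$ put $\hat f=c_0$, which is nonnegative if $f\in P(H)$. The interval $[0,NM)$ is partitioned into the $M/r$ sets
\[
\{t_k+s\mid k\in X,\ 0\le s<r\},\qquad t_k=t_0+kM,\qquad t_0\in\{0,r,\dots,M-r\}.
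\]
It suffices to treat one of them. Let $\psi_\lambda$ be the image of $e^{\lambda s}$ under the complex-linear extension of the map in Proposition~\ref{prop:local}. For small $\eta$ we have $|\psi_\lambda-1|\le1/2$, and $\psi_\lambda$ is real if $\lambda$ is real. Define
\[
\hat f(k,s)=\sum_\lambda\tau_\lambda(k)\psi_\lambda(s),\qquad\tau_\lambda(k)=c_\lambda e^{\lambda t_k}.
\]
This differs from $f(t_k+s)$ by at most $C\eta\|f\|$.

Let $0\ne f\in P(H)$. Then $\hat f(k,\cdot)\in\K_I$ for every $k$. We have to place $\hat f$ in a small cone on $X\times I$ that does not depend on $f$. In the rest of the proof, constants $C$ are also independent of $M$ and $N$. Every monomial that occurs has an exponent $M\nu$, with $\nu$ in a finite set depending only on $\Lambda$. We can therefore add up the cones for all possible exponents. For large $M$, distinct real parts of exponents are at least $4$ apart.

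\emph{Step 1: the envelope.} Let $E(t)=\max_\lambda|c_\lambda|e^{t\re\lambda}$, and let $\gamma$ be the smallest gap between distinct real parts of poles. On $[t_0,t_{N-1}]$, the function $\log E$ is convex and has at most $n$ affine pieces. We call their endpoints \emph{knots}.

We claim that there is $\ell$, depending only on $\Lambda$, such that on every piece of length at least $\ell$ we have $E=c_\lambda e^{\lambda t}$ with $\lambda$ real and $c_\lambda>0$. Let $\alpha$ be the slope of such a piece. On its middle third, each mode with $\re\lambda\ne\alpha$ has modulus at most $e^{-\gamma\ell/3}E$. Since $f\ge0$, the trigonometric sum
\[
g=\sum_{\re\lambda=\alpha}c_\lambda e^{\lambda t}/E
\]
is at least $-\delta$ there, where $\delta=ne^{-\gamma\ell/3}$. Its largest coefficient has modulus one. If $\alpha$ is a pole, then $g=\pm1$ by Assumption~\ref{as}, and $g=1$ when $\ell$ is large. If $\alpha$ is not a pole, the mean of $g$ over the middle third is $O(1/\ell)$, while that of $g^2$ is at least $1-O(1/\ell)$. For large $\ell$ this contradicts $(g+\delta)(n-g)\ge0$, and the claim follows.

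Let $\Dd$ be the set of real poles that belong to pieces of length at least $\ell$. Take $M\ge4n\ell$. Then every point of $[t_0,t_{N-1}]$ is within $n\ell$ of such a piece, and so
\begin{equation}\label{eq:env}
E_k:=E(t_k)\le C\sum_{\lambda\in\Dd}\tau_\lambda(k).
\end{equation}

Round each knot to the nearest $t_k$, breaking ties downwards. Let $\J\subseteq X$ be the set of indices obtained. It contains $0$ and $N-1$, and $J=|\J|\le n+1$. Put
\[
\Gamma=\frac{\gamma M}4,\qquad\rho=2(n+1),\qquad a=\frac{\Gamma}{6(n+1)^2},
\]
and take $M$ so large that $a\ge2$. Call a monomial $m$ \emph{localized at} $j\in\J$ if
\[
|m(k)|\le CE_ke^{-\rho a|k-j|}\quad\text{for all }k\in X.
\]

For $c_\lambda\neq0$, the function $\log(E/|c_\lambda e^{\lambda t}|)$ is nonnegative, convex and piecewise affine, and its nonzero slopes have modulus at least $\gamma$. If $\lambda\notin\Dd$, its minimizers on $[t_0,t_{N-1}]$ form a knot or a piece of length less than $\ell$. They are then within $3M/4$ of some $t_j$ with $j\in\J$. This gives $|\tau_\lambda(k)|\le E_ke^{-\Gamma|k-j|}$, so $\tau_\lambda$ is localized. If $\lambda\in\Dd$, let $j\le j'$ be the indices of the ends of its piece. No element of $\J$ lies strictly between them, and in the same way
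\begin{equation}\label{eq:edge}
\tau_\lambda(k)\le E_k\,e^{-\Gamma\operatorname{dist}(k,[j,j'])}.
\end{equation}

\emph{Step 2: interpolation weights.} Put
\[
\Pi=\prod_{l\in\J}\sigma_l,\qquad\Omega(k)=\prod_{l\in\J}e^{a|k-l|}.
\]
The sequence $\log E_k$ is convex, with increments in $[-C\Gamma,0]$. At each $i\in\J\setminus\{0,N-1\}$ its second difference is at least $\gamma M/2=2\Gamma$. Hence for every $i\in\J$ there is $\mu_i\in\Gamma\Z$, with $|\mu_i|\le C\Gamma$, such that $E_ie^{\mu_i(k-i)}\le E_ke^{-\Gamma|k-i|/2}$ on $X$. Define
\[
w_i(k)=e^{\mu_i(k-i)}\prod_{l\in\J\setminus\{i\}}\frac{\sigma_l(k)}{\sigma_l(i)}.
\]
Then $w_i(i)=1$, and $w_i$ vanishes on the rest of $\J$. Since $\sigma_l(i)\ge ce^{a|i-l|}$ for $l\ne i$, the product is a combination of $e^{pa(k-i)}$, $|p|<J$, with bounded coefficients. As $(J+\rho)a\le\Gamma/2$, the function $E_iw_i$ is a sum of monomials localized at $i$.

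\emph{Step 3: the positive part.} Let $\lambda\in\Dd$, with indices $j\le j'$ as above. For $l\in\J$, put $y_l(k)=e^{-a(k-l)}$ if $l\le j$ and $y_l(k)=e^{a(k-l)}$ if $l>j$. Define
\[
W_\lambda=\tau_\lambda\prod_{l\in\J}(1-y_l^\rho)^2,\qquad m_\lambda=\tau_\lambda\prod_{l\in\J}y_l,
\]
and put $W=\sum_{\Dd}W_\lambda$ and $\Phi=\sum_{\Dd}m_\lambda$. Since
\[
(1-y_l^\rho)^2=\sigma_l\,y_l\,(1+y_l+\dots+y_l^{\rho-1})^2,
\]
the difference $W_\lambda-\Pi m_\lambda$ is $\Pi$ times a sum of positive monomials. Also $m_\lambda\ge\tau_\lambda/\Omega$. With \eqref{eq:env} we get
\begin{equation}\label{eq:W}
0\cle\Pi\Phi\cle W,\qquad E_k/\Omega(k)\le C\Phi(k).
\end{equation}

Every term in the expansion of $W_\lambda-\tau_\lambda$ is localized. Indeed, it is a bounded multiple of $\tau_\lambda\prod_ly_l^{\rho p_l}$, with $p_l\in\{0,1,2\}$ not all zero. On $[j,j']$ all $y_l$ are at most $1$. So the term satisfies there the bound for localization at $j$ if some $p_l>0$ with $l\le j$, and at $j'$ otherwise. This bound extends outside $[j,j']$ by \eqref{eq:edge}, because $(2J+1)\rho a\le\Gamma$.

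Put $W_\lambda=0$ for $\lambda\notin\Dd$. For every pole $\lambda$, the function
\begin{equation}\label{eq:A}
A_\lambda:=\tau_\lambda-W_\lambda-\sum_{i\in\J}\tau_\lambda(i)\,w_i
\end{equation}
vanishes on $\J$ and is a sum of at most $C$ localized monomials.

\emph{Step 4: separating the points of $\J$.} Fix $j\in\J$. Put $\zeta=e^{a(k-j)}$ and $\zeta_l=e^{a(l-j)}$, so that $\sigma_l=(\zeta-\zeta_l)^2/(\zeta\zeta_l)$. Let $p$ be the number of elements of $\J$ below $j$ minus the number above $j$. The triangle inequality gives
\begin{equation}\label{eq:Om}
\Omega(j)\,\zeta^p\,e^{a|k-j|}\le\Omega(k)\le\Omega(j)\,e^{Ja|k-j|}.
\end{equation}
As a rational function of $\zeta$, the quotient $\zeta^p/\Pi$ vanishes at $0$ and $\infty$ and has double poles at the $\zeta_i$. On the circle $|\zeta-\zeta_i|=\zeta_i/2$ we have $|\sigma_l|\ge ce^{a|i-l|}$ for all $l\in\J$. By \eqref{eq:Om}, on this circle
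\[
|\zeta^p/\Pi|\le C\zeta_i^p/\Omega(i)\le Ce^{-a|i-j|}/\Omega(j).
\]
By Cauchy's estimate, the principal part at $\zeta_i$ is a combination of $\zeta_i^2/(\zeta-\zeta_i)^2$ and $\zeta_i/(\zeta-\zeta_i)$ whose coefficients obey the same bound. These two functions equal $(\zeta_i/\zeta)/\sigma_i$ and $(1-\zeta_i/\zeta)/\sigma_i$. The partial fraction expansion therefore reads
\begin{equation}\label{eq:unity}
1=\sum_{i\in\J}\frac{\Pi}{\sigma_i}\,\big(b_i\zeta^{-p}+b_i'\zeta^{-p-1}\big),\qquad|b_i|,|b_i'|\le\frac C{\Omega(j)}.
\end{equation}
Here $\Pi/\sigma_i$ stands for the product of the other factors. By \eqref{eq:Om}, both monomials in the brackets have modulus at most $Ce^{2Ja|k-j|}/\Omega(k)$.

Multiply each monomial of $A_\lambda$ by the identity \eqref{eq:unity} for an index $j$ at which it is localized. Since $\rho\ge2J$, it follows from \eqref{eq:W} that
\[
A_\lambda=\sum_{i\in\J}\frac\Pi{\sigma_i}\,A_{\lambda,i},
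\]
where $A_{\lambda,i}$ is a sum of at most $C$ monomials of modulus at most $C\Phi$. Evaluation at $k=i$ shows that $A_{\lambda,i}(i)=0$.

Now apply Lemma~\ref{lem:one} to $\pm A_{\lambda,i}$ and $\pm\ii A_{\lambda,i}$, after division by a constant. The integer $Q$ can be chosen independently of $M$, because $a$ and all exponents are proportional to $M$. Multiply the result by $\Pi/\sigma_i$, which is the square of an element of the span of $e^{pak/2}$, $|p|\le n+1$. Summing over $i$ and using \eqref{eq:W}, we obtain
\begin{equation}\label{eq:AW}
\pm\re A_\lambda\cle\vartheta W,\qquad\pm\im A_\lambda\cle\vartheta W,\qquad\vartheta=Ce^{-a/2},
\end{equation}
in a cone with $O(\log N)$ blocks of order $O(n)$. We now fix $M$ so large that $\vartheta\le1/(8n)$.

\emph{Step 5: assembling the certificate.} By \eqref{eq:A},
\[
\hat f(k,s)=\sum_{i\in\J}w_i(k)\hat f(i,s)+\sum_{\lambda\in\Dd}W_\lambda(k)\psi_\lambda(s)+\sum_\lambda\re\big(A_\lambda(k)\psi_\lambda(s)\big).
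\]
Each $w_i$ lies in one of a bounded number of blocks of order $O(n)$, and $\hat f(i,\cdot)\in\K_I$. So the first sum lies in a cone with $O(\log\log(1/\eta))$ blocks of order $O(n^2)$. The weights $\psi_\lambda-1/2$, for real $\lambda$, show that the second sum is $\cge W/2$.

For the third sum, let $u$ be the real or imaginary part of $A_\lambda$, and let $v$ be plus or minus the real or imaginary part of $\psi_\lambda$. The functions $2\pm v$ are fixed nonnegative weights, and
\[
4\vartheta W+2uv=(\vartheta W+u)(2+v)+(\vartheta W-u)(2-v).
\]
By \eqref{eq:AW}, $uv\cge-2\vartheta W$, so the third sum is $\cge-4n\vartheta W\cge-W/2$.

Thus $\hat f$ lies in a cone that does not depend on $f$ and has
\[
O(\log N+\log\log(1/\eta))=O(\log\log(1/\eta))
\]
blocks of order $O(n^2)$. Lemma~\ref{lem:red} finishes the proof.
\end{proof}

\subsection{A lower bound on the size}

We use the following case of effective quantifier elimination \cite{BPR}. If $\Psi$ is a real polynomial of degree at most four in $2+s$ variables, $s\ge1$, then $\{z\in\R^2\mid\exists Y\in\R^s:\Psi(z,Y)=0\}$ is a Boolean combination of sign conditions on at most $2^{Cs}$ polynomials of degree at most $2^{Cs}$. The constant $C$ is absolute.

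\begin{proof}[Proof of Theorem~\ref{thm}(c)]
Let $\lambda=-\alpha+\ii\beta\in\Lambda$ with $\alpha,\beta>0$. Put $w_0=1-\ii\alpha/\beta$ and $\phi(t)=\re(w_0e^{\lambda t})$. Then $\phi(0)=1$, $\phi'(0)=0$, $\phi''(0)<0$, and $\phi'^2+|\lambda|^2\phi^2$ is nonincreasing. Hence $\phi\le1$ on $[-\xi_0,\infty)$ for some $\xi_0>0$ with $[0,\xi_0]\subseteq H$.

Let $\Cc$ be an $\eps$-close inner approximation with a description of size at most $s$, $s\ge1$. Consider the planar set
\[
\mathcal S=\{z\in\mathbb{C}\mid1-\re(zw_0e^{\lambda t})\in\Cc\}.
\]
For $0\le\xi\le\xi_0$, the point $z=\varrho e^{-\lambda\xi}$ corresponds to the function $1-\varrho\,\phi(t-\xi)$. By Definition~\ref{def:close}, it lies outside $\mathcal S$ if $\varrho>1$ and inside $\mathcal S$ if $\varrho=1-C\eps$. So the boundary of $\mathcal S$ passes within $C\eps$ of every point of the spiral arc $e^{-\lambda\xi}$, $0\le\xi\le\xi_0$.

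Eliminate the auxiliary variables by linear algebra. Membership of $\mathcal S$ then says that $z$ and some positive semidefinite matrices of orders $d_b$ satisfy a system of linear equations. Write these matrices as $Y_bY_b^\top$ and add the squares of the equations. This gives one quartic equation in $z$ and at most $s$ further variables. Taking the product of the nonzero polynomials provided by quantifier elimination, we find a nonzero polynomial
\[
\Xi(z)=\sum_{j+l\le D}\Xi_{jl}\,z^j\bar z^l,\qquad1\le D\le2^{Cs},
\]
that vanishes on the boundary of $\mathcal S$. Normalize it so that $\max|\Xi_{jl}|=1$. Bounding its gradient gives
\[
\Big|\sum_{j+l\le D}\Xi_{jl}\,e^{-(j\lambda+l\bar\lambda)\xi}\Big|\le C^D\eps\qquad\text{for }0\le\xi\le\xi_0.
\]

The numbers $\lambda$ and $\bar\lambda$ are linearly independent over $\R$. For $h=c/D^2$ with $c$ small, the nodes $e^{-(j\lambda+l\bar\lambda)h}$ therefore have modulus at most $2$ and mutual distances at least $c'/D^2$, for a constant $0<c'<1$. There are at most $(D+1)^2$ nodes. Evaluate the last inequality at $\xi=0,h,2h,\dots$, using as many points as there are nodes, and invert the Vandermonde system. The coefficients of each Lagrange polynomial have total modulus at most $(3D^2/c')^{(D+1)^2}$. Hence
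\[
1\le(3D^2/c')^{(D+1)^2}C^D\eps.
\]
It follows that $\log(1/\eps)\le CD^3$, and so $s\ge c\log\log(1/\eps)$ for small $\eps$.
\end{proof}

\begin{remark}
Part (c) allows arbitrary real coefficients, arbitrary auxiliary variables and blocks of any order. For LMIs of bounded order it says that their number is at least $c\log\log(1/\eps)$. If size is measured by the total order $\sum_bd_b$ instead, it gives the lower bound $c\sqrt{\log\log(1/\eps)}$. In particular, no exact LMI description of $P(H)$ exists when a damped complex pair is present.
\end{remark}

\section{Control design procedure}\label{sec:design}

Suppose that the poles have been assigned and that Theorem~\ref{thm}(a) or (b) applies. Write the specifications as $f_l(q)\in P(H)$, $l=1,\dots,m$, where each $f_l$ is affine in the coefficients of the Youla-Ku\v{c}era parameter $q$. A variable such as an overshoot level can be included in $q$. Let $p(q)$ be a convex cost with an LMI description, and let $\Cc$ be the approximation given by the theorem. The design problem becomes the single semidefinite program
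\begin{equation}\label{eq:design}
\min_q\ p(q)\quad\text{subject to}\quad f_l(q)\in\Cc,\quad l=1,\dots,m.
\end{equation}
The set $\Cc$ depends only on $\Lambda$, $H$ and $\eps$, so the same description serves for all signals.

Every feasible point of \eqref{eq:design} meets the original constraints exactly, at all times in $H$. To estimate the loss in cost, suppose that the original problem has a minimizer $q^*$, and that some $q^\circ$ satisfies $f_l(q^\circ)\ge\delta>0$ on $H$ for all $l$. The point $(1-\vartheta)q^*+\vartheta q^\circ$ has margin $\vartheta\delta$, so it is feasible in \eqref{eq:design} for $\vartheta=C\eps/\delta$ and small $\eps$. By convexity, the optimal value of \eqref{eq:design} exceeds $p(q^*)$ by $O(\eps)$.

\section{Example}\label{sec:example}

In the example of \cite{AHMHS}, the plant is $1/(s+1)$, the reference is a step, and
\[
\Lambda=\{0,\ -1\pm2\ii,\ -2\pm4\ii\}.
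\]
Assumption~\ref{as} and the hypothesis of Theorem~\ref{thm}(c) both hold. The smallest size of an $\eps$-close inner approximation of $P([0,\infty))$ is therefore $\Theta(\log\log(1/\eps))$. Replacing $\eps$ by $\eps^2$ roughly doubles the number of sets in the construction of \cite{AHMHS}. In the present construction it adds a bounded number of AGM steps and folds.

The same conclusion holds if the two pairs are moved to any other distinct non-real stable positions, rational or not, or if a real pole is added at $-3$. A real pole at $-1$ violates Assumption~\ref{as}, and so does a persistent sinusoidal reference. In these two cases part (a) applies on every finite horizon, and part (b) on the infinite horizon.

\section{Conclusions}\label{sec:concl}

For fixed poles, time-domain constraints can be imposed with accuracy $\eps$ by $O(\log\log(1/\eps))$ LMIs of bounded order. This holds on any finite horizon, and on the infinite horizon under Assumption~\ref{as}. When a damped complex pair is present, no LMI description can be smaller by more than a constant factor.

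Two limitations remain. On the infinite horizon, repeated poles and real poles that share their real part with a complex pair are covered only by the weaker bound of Theorem~\ref{thm}(b), and we have not determined the optimal size in those cases. Also, the results count matrix entries for fixed poles. The constants have not been optimized, they may be large for nearby or lightly damped poles, and no claim is made about numerical conditioning.

\begin{thebibliography}{99}

\bibitem{AHMHS} W.H.T.M. Aangenent, W.P.M.H. Heemels, M.J.G. van de Molengraft, D. Henrion and M. Steinbuch. Linear control of time-domain constrained systems. arXiv:1110.5477, 2011.

\bibitem{AS} G. Averkov and C. Scheiderer. Convex hulls of monomial curves, and a sparse Positivstellensatz. arXiv:2303.03826, 2023.

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. \emph{Journal of the ACM}, 43(6):1002--1045, 1996.

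\bibitem{BN} A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research}, 26(2):193--205, 2001.

\bibitem{BB} J.M. Borwein and P.B. Borwein. \emph{Pi and the AGM}. Wiley, 1987.

\bibitem{Bre} R.P. Brent. Fast multiple-precision evaluation of elementary functions. \emph{Journal of the ACM}, 23(2):242--251, 1976.

\bibitem{DSA} B. Dumitrescu, B.C. \c{S}icleru and F. Avram. Semi-infinite optimization with sums of exponentials via polynomial approximation. arXiv:1401.2305, 2014.

\bibitem{FSP} H. Fawzi, J. Saunderson and P.A. Parrilo. Semidefinite approximations of the matrix logarithm. arXiv:1705.00812, 2017.

\bibitem{Gli} F. Glineur. Quadratic approximation of some convex optimization problems using the arithmetic-geometric mean iteration. \emph{14th Belgian-French-German Conference on Optimization}, Leuven, 2009.

\bibitem{GPT} J. Gouveia, P.A. Parrilo and R.R. Thomas. Lifts of convex sets and cone factorizations. \emph{Mathematics of Operations Research}, 38(2):248--264, 2013.

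\bibitem{HIM} D. Henrion, A. Ibrahim and V. Magron. Exact positivity certificates for polynomials over D-finite functions. arXiv:2612.38880, 2026.

\bibitem{HTK} D. Henrion, S. Tarbouriech and V. Ku\v{c}era. Control of linear systems subject to time-domain constraints with polynomial pole placement and LMIs. \emph{IEEE Transactions on Automatic Control}, 50(9):1360--1364, 2005.

\bibitem{MHS} J. Miller, D. Henrion and M. Sznaier. Peak estimation and recovery with occupation measures. arXiv:2009.06120, 2020.

\bibitem{Sch} C. Scheiderer. Convex hulls of curves in $n$-space. arXiv:2410.02359, 2024.

\end{thebibliography}

\end{document}
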